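# A bias-corrected estimator for polynomial systems with linear input dynamics under arbitrary exogenous disturbances and unknown feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias-corrected least squares identifies polynomial output-error systems without nonconvex optimization, but it relies on white noise that is independent of the other signals. We show that a random dither makes any noise model unnecessary. We consider single-input single-output systems that are polynomial in the past outputs and linear in the inputs, with known input order and delay and no common factor. A recorded i.i.d. dither of known distribution and arbitrarily small amplitude is added to the input. The process disturbance and the measurement noise may be any two sequences that do not react to the dither. The controller may be any unknown causal law and the plant may be unstable, provided that all signals have uniformly bounded moments. We prove that the system can be estimated at the rate $N^{-1/2}$, up to two constant offsets that no method can determine. The estimator consists of sample averages and linear regressions. Their size does not depend on $N$, although it is very large in the worst case.

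*Key words:* Bias correction, nonlinear system identification, closed-loop identification, nonstochastic disturbances.

## 1 Introduction

For linear systems, a random excitation can take the place of a noise model. Correlating the data with an external signal gives consistent estimates in closed loop [6], and the same principle works when the disturbances are arbitrary sequences chosen independently of the excitation [7,4,24,10]. The reason is superposition: the disturbances contribute an additive term, which the correlation averages out. This argument fails for nonlinear systems. A zero-mean error $e$ of variance $\sigma^2$ adds $3\sigma^2x$ to the average of $(x+e)^3$, and an instrument cannot distinguish this term from a genuine linear one (see [1]).

Nonlinear methods therefore rest on a stochastic description of the noise. Piga and Tóth [20] correct the least-squares estimate of a polynomial output-error system. They assume no process disturbance and white measurement noise that is independent of the input and is either Gaussian or has known moments. They list other noise models and distributions as open directions. Bias correction has since been extended to linear parameter-varying systems in closed loop [17]. Likelihood methods handle both process and measurement noise, but need their distributions and a nonconvex search [23]. The instrumental-variable method of [16] treats second-order modulus models in open loop under stationary disturbances, and that of [13] needs independent noise and a vanishing sampling period. The closed-loop method of [18] uses a known controller and is shown to be consistent in the linear case. Recent finite-sample results, including those for adversarial attacks, assume that the state is measured exactly [19,12]. For static errors-in-variables models, instruments and additional moments are used in [9,22] under independence and conditional-mean restrictions on the errors.

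In this paper we remove all such restrictions for systems that are polynomial in the past outputs and linear in the inputs. Under conditions C1–C4 below, which ask for a recorded dither, a causal controller, bounded moments and no common factor, we obtain the rate $N^{-1/2}$ up to two unavoidable offsets. Both disturbances may be coloured, nonstationary, mutually dependent or deterministic. To our knowledge, no consistent estimator was known for this problem, even in open loop.

The paper is structured as follows. Section 2 states the problem. Section 3 uses the dither to eliminate the controller, which leaves a blind deconvolution problem for a polynomial. Section 4 solves this problem and gives the main theorem. Section 5 contains a closed-form example and examines the assumptions. Proofs are collected in the Appendix.

## 2 Problem description

Consider the data-generating system

$$x(t)=h^{\rm o}\big(x(t-1),\dots,x(t-n)\big)+B(q^{-1})u(t)+w(t),\tag{1a}$$

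$$y(t)=x(t)+e(t),\qquad u(t)=c(t)+r(t).\tag{1b}$$

Here $q^{-1}$ is the delay operator, $w$ the process disturbance, $e$ the measurement noise, $c$ the controller output and $r$ the dither. The unknowns are

$$h^{\rm o}(z)=\sum_{|\alpha|\le d}\theta^{\rm o}_\alpha z^\alpha,\qquad B(\zeta)=b_0+b_1\zeta+\dots+b_{n_{\rm b}}\zeta^{n_{\rm b}}.$$

The integers $n,d\ge1$ need only be upper bounds. The order $n_{\rm b}$ is known, and a known input delay is absorbed in the indexing of $u$. The data are $\{r(t),u(t),y(t)\}_{t=1}^N$. We fix the integers

$$K=d^n,\qquad D=d^{n+1},\qquad g_i=n(5K^2)^i,\qquad m=2g_n+n+n_{\rm b}.\tag{2}$$

Let $\mathcal F_0$ be a $\sigma$-field that contains the initial conditions, the **entire** sequences $e$ and $w$, and any internal randomness of the controller. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $r(1),\dots,r(t)$.

By grouping the monomials that are delayed copies of one another, we can write uniquely

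$$x(t)-h^{\rm o}\big(x(t-1),\dots,x(t-n)\big)=\text{const}+\sum_\varphi A_\varphi(q^{-1})\varphi(t),\tag{3}$$

where the $\varphi(t)$ are distinct monomials in $x(t),x(t-1),\dots$ that contain $x(t)$, and the $A_\varphi$ are real polynomials. We assume the following conditions.

**C1** The dither is i.i.d., bounded, zero-mean and independent of $\mathcal F_0$. Its distribution is known and has more than $D$ support points.

**C2** $c(t)$ is $\mathcal F_{t-1}$-measurable.

**C3** For every $p\ge1$, $\ \sup_t\mathbb E\{|x(t)|^p+|u(t)|^p+|e(t)|^p+|w(t)|^p\}<\infty$.

**C4** $b_0b_{n_{\rm b}}\ne0$, and no complex root of $B$ is a root of all the $A_\varphi$.

The uniform distribution on $[-\varepsilon,\varepsilon]$ is admissible in C1 for every $\varepsilon>0$. Condition C2 covers open-loop experiments and every feedback from past outputs, and even allows the controller to know the disturbances in advance. Condition C3 holds for bounded signals and requires no stability of the plant. Condition C4 is the usual coprimeness condition when $h^{\rm o}$ is linear, and it reduces to $b_0\ne0$ when $n_{\rm b}=0$. Exogenous errors in the recorded input are also covered, since they can be absorbed into $w$ and $c$.

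Two offsets cannot be identified. For constants $a,a'$, replacing $(x,e,w)$ by $(x+a,\,e-a,\,w-a')$ and $h^{\rm o}$ by $h^{\rm o}(\cdot-a\mathbf 1)+a+a'$ leaves the data unchanged. We therefore estimate the polynomial

$$\bar h(z)=\sum_{|\alpha|\le d}\bar\theta_\alpha z^\alpha=h^{\rm o}(z-\bar e\mathbf 1)+\bar e+\bar w,\tag{4}$$

where $\bar e$ and $\bar w$ are the sample means over $t=1,\dots,N$. It is invariant under these replacements, and it equals $h^{\rm o}$ when the two means vanish.

*Notation.* Throughout, $N\ge4m$, and $\langle\cdot\rangle$ is the average over $t=n+n_{\rm b},\dots,N-m-1$. Polynomials are identified with their coefficient vectors. We write $X_N=O(a_N)$ if

$$(\mathbb E\|X_N\|^p)^{1/p}\le C_p\,a_N\quad\text{for all }p\ge1\text{ and all }N\ge4m.$$

The constant $C_p$ may depend only on $p$, on $(n,d,h^{\rm o},B)$, on the dither distribution and on the bounds in C3. By Hölder's inequality, such bounds can be multiplied. For a polynomial $f$ in $n$ variables and $z=(z_1,\dots,z_m)$, we put

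$$f[j](z)=f(z_{j-1},\dots,z_{j-n}),\qquad n+1\le j\le m+1.$$

Finally, the *ridge solution* of a linear system $Hv=g$ is the minimizer of $\|Hv-g\|^2+\|v\|^2/N$.

## 3 A correction for the feedback

Define $\omega(t)=\bar e-e(t)$ and $\xi(t)=e(t)+w(t)-\bar e-\bar w$. Then (1) gives

$$s(t):=y(t)-B(q^{-1})u(t)=\bar h\big(y(t-1)+\omega(t-1),\dots,y(t-n)+\omega(t-n)\big)+\xi(t).\tag{5}$$

The regressors $y(t-i)$ depend on $\omega$ and $\xi$ in an unknown way. This dependence would disappear if the measured outputs could be held at prescribed values, as in Berkson's controlled experiment [2]. Because the system is polynomial, the outcome of that experiment can be computed from the actual one.

Let $\pi_0,\dots,\pi_D$ be the orthonormal polynomials of the dither distribution, and define the weights

$$\Lambda_t(z;\gamma)=\prod_{j=1}^m\ \sum_{i=0}^D\pi_i\big(r(t+j)\big)\,\pi_i\Big(r(t+j)+\gamma\big(z_j-y(t+j)\big)\Big).\tag{6}$$

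**Property 1** Assume C1–C3 and $b_0\neq0$. Let $F$ be a polynomial in $m$ variables, of degree at most $D$ in each, whose coefficients are $\mathcal F_t$-measurable and have finite moments. Then, for all $z\in\mathbb R^m$,

$$\mathbb E\big\{F\big(y(t+1),\dots,y(t+m)\big)\,\Lambda_t(z;1/b_0)\ \big|\ \mathcal F_t\big\}=F(z).\tag{7}$$

**Proof:** See Appendix 7.1. ■

The weights combine cross-correlation with orthogonal polynomials [14] and sequential reweighting [21]. Signed weights of this kind are also used in randomized experiments [8]. They do not involve the controller, and $z$ need not be a trajectory that the system could ever follow.

Below, $J$ denotes a list of $|J|\le K$ indices from $\{n+1,\dots,m+1\}$, with repetitions allowed.

**Algorithm 1** [Input dynamics and corrected moments]

**A1.1** Compute $\hat b_0=\langle y(t+1)r(t+1)\rangle/\mathbb E\{r^2(1)\}$. Let $\hat\gamma$ be the ridge solution of $\hat b_0\gamma=1$.

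**A1.2** For $0\le j\le n+n_{\rm b}$, compute the polynomial
$$\hat\Gamma_j(z)=\frac{\partial}{\partial z_{n+1}}\big\langle u(t+n+1+j)\,\Lambda_t(z;\hat\gamma)\big\rangle,$$
and set $\hat\Gamma_j=0$ for $j<0$. Let $(\hat b_1,\dots,\hat b_{n_{\rm b}})$ be the ridge solution of
$$\sum_{i=1}^{n_{\rm b}}v_i\,\hat\Gamma_{j-i}=-\hat b_0\hat\Gamma_j,\qquad j=n+1,\dots,n+n_{\rm b}.\tag{8}$$

**A1.3** With $\hat s(t)=y(t)-\hat B(q^{-1})u(t)$, compute for every $J$
$$\hat M_J(z)=\Big\langle\Lambda_t(z;\hat\gamma)\prod_{j\in J}\hat s(t+j)\Big\rangle.\tag{9}$$ ■

To describe what (9) estimates, introduce variables $\omega=(\omega_1,\dots,\omega_m)$ and $\xi=(\xi_{n+1},\dots,\xi_{m+1})$. A *moment vector* $\mu$ assigns a number to each monomial in $(\omega,\xi)$ of degree $2,\dots,D$. We extend it to a linear functional by setting $\mu(1)=1$ and $\mu(\omega_i)=\mu(\xi_j)=0$. No positivity is required. Put

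$$M_J(h,\mu)(z)=\mu\Big(\prod_{j\in J}\big(h[j](z+\omega)+\xi_j\big)\Big).\tag{10}$$

Let $\mu^{\rm o}$ be the moment vector whose entries are the averages $\langle\cdot\rangle$ of these monomials at $\omega_i=\omega(t+i)$, $\xi_j=\xi(t+j)$. It is unknown, and it need not converge as $N$ grows.

**Property 2** Under C1–C4, $\ \hat B-B=O(N^{-1/2})$ and $\hat M_J-M_J(\bar h,\mu^{\rm o})=O(N^{-1/2})$ for every $J$.

**Proof:** See Appendix 7.2. ■

## 4 Estimation with unknown disturbances

For $|J|=1$, the polynomial $M_J(\bar h,\mu^{\rm o})$ is $\bar h$ blurred by the unknown moments of the measurement noise. The higher moments must be used to undo the blur. With $h_\theta(z)=\sum_{|\alpha|\le d}\theta_\alpha z^\alpha$, consider the equations

$$E_J(\theta,\mu):=M_J(h_\theta,\mu)-M_J(\bar h,\mu^{\rm o})=0.\tag{11}$$

Equations of this type, with two moments, are used for static Berkson models with a parametric error distribution in [11,25]. Here the joint distribution of $(\omega,\xi)$ is unrestricted. Moreover, (11) does not determine $\mu$ in general, and the leading terms in $z$ may miss moments that are needed. For instance, if $h^{\rm o}=(x_1-x_2)^4+x_1^3$, they reveal only the differences of $e$, whereas the blur involves its variance.

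The next property is the central step. It states that $\theta$ is always determined, and by an identity of bounded degree.

**Property 3** Fix any $h^{\rm o}$ of degree at most $d$. For each $\alpha$, there are polynomials $\beta_{\alpha,\chi,E}$ such that

$$\theta_\alpha-\bar\theta_\alpha=\sum_{\chi,E}\beta_{\alpha,\chi,E}(\bar e,\bar w,\mu^{\rm o})\ \chi(\theta,\mu)\,E(\theta,\mu)\tag{12}$$

identically in $(\theta,\mu,\bar e,\bar w,\mu^{\rm o})$. Here $E$ ranges over the coefficients, with respect to $z$, of the $E_J$, and $\chi$ ranges over the monomials in $(\theta,\mu)$ of degree at most $D$.

**Proof:** See Appendix 7.3. ■

The proof exploits time invariance. The leading terms reveal the joint moments of one filtered version of $e$. Time instants that lie far apart reveal further moments, and the recurrence defined by the filter transports these to neighbouring instants.

Since (12) is linear in the products $\chi E$, the nonlinear equations (11) never have to be solved. It suffices to treat each monomial as a separate unknown. This is the Macaulay linearization (see [5], and [15] for a related link between identifiability and linear regression).

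**Algorithm 2** [Bias-corrected estimate]

**A2.1** Let $\hat E$ range over the coefficients, with respect to $z$, of the polynomials $M_J(h_\theta,\mu)-\hat M_J$. Form the equations $\chi\hat E=0$ for all monomials $\chi$ in $(\theta,\mu)$ of degree at most $D$.

**A2.2** Replace each nonconstant monomial in $(\theta,\mu)$ of degree at most $D+K+1$ by an independent unknown. Compute the ridge solution of the resulting linear system.

**A2.3** Return, as $\hat\theta_\alpha$, the value of the unknown that replaced $\theta_\alpha$. ■

**Theorem 1** Under C1–C4, Algorithms 1 and 2 satisfy

$$\hat\theta-\bar\theta=O(N^{-1/2}),\qquad\hat B-B=O(N^{-1/2}).\tag{13}$$

The constants depend on the controller and the disturbances only through the bounds in C3. In addition:

1. $\hat B\to B$ w.p. 1. If $\bar e\to0$ and $\bar w\to0$ w.p. 1, then $\hat\theta\to\theta^{\rm o}$ w.p. 1.
2. If $\bar e$ and $\bar w$ are $O(N^{-1/2})$, then $\hat\theta-\theta^{\rm o}=O(N^{-1/2})$, with constants that also depend on these two bounds. In this case, w.p. 1, the set $\{\alpha:|\hat\theta_\alpha|>N^{-1/4}\}$ equals $\{\alpha:\theta^{\rm o}_\alpha\ne0\}$ for all large $N$.

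**Proof:** See Appendix 7.4. ■

**Remark 1** For fixed $(n,n_{\rm b},d)$, the estimator takes a number of operations linear in $N$, and it needs no initialization or tuning. However, the integers (2) are chosen to cover every $h^{\rm o}$, and they make the regression in Algorithm 2 enormous. The constants in (13) are correspondingly large, and they grow as the dither shrinks. Theorem 1 thus settles what can be identified and at what rate. It does not provide a practical general-purpose algorithm. ■

## 5 Examples

### 5.1 A closed-form correction

Far fewer moments are needed when the leading term is known to be simple. Let $n=2$ and $n_{\rm b}=0$, and let $h^{\rm o}$ be $a\,x^3(t-1)$, with $a\ne0$, plus an arbitrary quadratic polynomial. The system simulated in [20] has this form, and so does the corresponding $\bar h$. With $\sigma^2=\mu^{\rm o}(\omega_2^2)$, expanding (10) gives

$$M_{(3)}=\bar h(z_2,z_1)+3a\sigma^2z_2+\text{const},\qquad M_{(3,3)}-M_{(3)}^2=9a^2\sigma^2z_2^4+\text{terms of lower degree}.$$

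All nonconstant coefficients of $\bar h$, including $a$, can therefore be read from $M_{(3)}$, except that of $z_2$. The latter equals

$$\operatorname{coef}_{z_2}M_{(3)}-\frac1{3a}\operatorname{coef}_{z_2^4}\big(M_{(3,3)}-M_{(3)}^2\big).\tag{14}$$

For these two moments, the proofs of Properties 1 and 2 need only $m=2$ and $D=6$ in (6). Two weighted averages thus estimate every nonconstant coefficient of $\bar h$ at the rate $N^{-1/2}$ in probability.

### 5.2 The role of the assumptions

*The dither.* Suppose that $r\equiv0$, or that $w$ may depend on past dither samples. Then any polynomial $h'$ explains the data, with the disturbance $w(t)+(h^{\rm o}-h')(x(t-1),\dots,x(t-n))$.

*Coprimeness.* Suppose that $B$ and all $A_\varphi$ share a nonconstant real factor $C$ with $C(0)=1$. Cancelling it gives a system of the form (1), whose disturbance $w'$ satisfies $C(q^{-1})w'=w+\text{const}$. This disturbance is $\mathcal F_0$-measurable, and it has bounded moments because it is a polynomial in $x$ and $u$. Multiplying by another factor of the same degree yields a different $B$ for the same data.

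*Polynomial structure.* Smoothness and persistent excitation are not enough. Let $\psi$ be smooth and equal to $\pm1$ within distance $1/2$ of $\pm1$. Take $|r|\le1/2$, $e=0$, $x(0)=1$ and

$$x(t)=\theta\,\psi(x(t-1))+r(t)+w(t),\qquad w(t)=(1+\theta)(-1)^t.$$

Then $x(t)=(-1)^t+r(t)$ for every $\theta$, although $\bar w\to0$ and $\psi^2(x(t))=1$.

*The rate.* The class includes stable ARX systems with white Gaussian $w$ and $e=0$. Hence $N^{-1/2}$ cannot be improved in general.

## 6 Conclusion

Polynomial systems with linear input dynamics share a basic property of linear systems. Under C1–C4, a small random excitation identifies them at the rate $N^{-1/2}$, up to two offsets, whatever the exogenous disturbances and the controller. Only linear regressions are needed. Two questions remain open:

- whether the result extends to several outputs, or to monomials that involve the input, which [20] allows under its noise assumptions;
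- how far the window length and the moment order in (2) can be reduced.

## 7 Appendix

### 7.1 Proof of Property 1

By (1) and C2, $y(\tau)=a+b_0r(\tau)$, where $a$ is $\mathcal F_{\tau-1}$-measurable. Hence, for real $\zeta$,

$$\rho:=r(\tau)+\frac{\zeta-y(\tau)}{b_0}=\frac{\zeta-a}{b_0}$$

is $\mathcal F_{\tau-1}$-measurable. Let $f$ be a univariate polynomial of degree at most $D$ with $\mathcal F_{\tau-1}$-measurable coefficients. Expand $f(a+b_0\,\cdot)$ in the $\pi_i$. Since $r(\tau)$ is independent of $\mathcal F_{\tau-1}$, orthonormality gives

$$\mathbb E\Big\{f(y(\tau))\sum_{i=0}^D\pi_i(r(\tau))\pi_i(\rho)\ \Big|\ \mathcal F_{\tau-1}\Big\}=f(a+b_0\rho)=f(\zeta).$$

Apply this with $\tau=t+j$ and $\zeta=z_j$ for $j=m,m-1,\dots,1$. At each stage, the earlier outputs and the earlier factors of (6) are $\mathcal F_{\tau-1}$-measurable. Integrability follows from C3. ■

### 7.2 Proof of Property 2

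We need two lemmas.

**Lemma 1** *If $X_t$ is $\mathcal F_{t+m}$-measurable and $X_t=O(1)$ uniformly in $t$, then $\langle X_t-\mathbb E\{X_t|\mathcal F_t\}\rangle=O(N^{-1/2})$.*

*Proof.* Within each residue class of $t$ modulo $m$, the terms are martingale differences $Y_i$. For $p\ge2$, Burkholder's inequality [3] and Minkowski's inequality give $\|\sum_iY_i\|_{L^p}\le C_p(\sum_i\|Y_i\|^2_{L^p})^{1/2}$. ■

**Lemma 2** *Let $\hat H-H$ and $\hat g-g$ be $O(N^{-1/2})$, and let $Hv^{\rm o}=g$ with $v^{\rm o}=O(1)$. Then the ridge solution $\hat v$ of $\hat Hv=\hat g$ satisfies $H\hat v-g=O(N^{-1/2})$.*

*Proof.* The ridge cost is $O(1/N)$ at $v^{\rm o}$, and therefore at $\hat v$. Thus $\hat v=O(1)$ and $\hat H\hat v-\hat g=O(N^{-1/2})$, which gives the claim. ■

*Step A1.1.* We have $\mathbb E\{y(t+1)r(t+1)|\mathcal F_t\}=b_0\mathbb E\{r^2(1)\}$. By the two lemmas, $\hat b_0-b_0$ and $\hat\gamma-1/b_0$ are $O(N^{-1/2})$.

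The coefficients of $\hat\Gamma_j$ and $\hat M_J$ are polynomials of fixed degree in $(\hat\gamma,\hat B)$, with coefficients that are $O(1)$. Once an estimate is known to have error $O(N^{-1/2})$, it can therefore be replaced by its true value at a cost $O(N^{-1/2})$.

*Step A1.2.* Put $R_0=1$ and $R_i(z)=-\partial h^{\rm o}[n+1+i](z)/\partial z_{n+1}$ for $1\le i\le n$. Define polynomials $\Gamma_j(z)$ by the formal expansion

$$\sum_{j\ge0}\Gamma_j\zeta^j=\frac{R(\zeta)}{B(\zeta)},\qquad R(\zeta)=\sum_{i=0}^nR_i\zeta^i,\tag{15}$$

with $\Gamma_j=0$ for $j<0$.

Solve (1a) recursively for $u(t+1),u(t+2),\dots$, writing $x(t+i)=y(t+i)-e(t+i)$ for $i\ge1$. This expresses $u(t+n+1+j)$ as $F(y(t+1),\dots,y(t+m))$, where $F$ has degree at most $d$ and $\mathcal F_t$-measurable coefficients. The variable $z_{n+1}$ enters only through the equations at times $t+n+1,\dots,t+2n+1$. Hence

$$\frac{\partial F}{\partial z_{n+1}}(z)=\Gamma_j(z-\mathbf e_t),\qquad\mathbf e_t=\big(e(t+1),\dots,e(t+m)\big).$$

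Property 1 and Lemma 1 now give $\hat\Gamma_j=T\Gamma_j+O(N^{-1/2})$, where $Tf(z)=\langle f(z-\mathbf e_t)\rangle$. The operator $I-T$ lowers degrees. So, on polynomials of degree at most $d$, we have $T^{-1}=\sum_{i=0}^d(I-T)^i=O(1)$.

By (15), $\sum_{i=0}^{n_{\rm b}}b_i\Gamma_{j-i}=0$ for $j>n$. Applying Lemma 2 to (8), and then applying $T^{-1}$, we obtain

$$\sum_{i=1}^{n_{\rm b}}(\hat b_i-b_i)\Gamma_{j-i}=O(N^{-1/2}),\qquad j=n+1,\dots,n+n_{\rm b}.$$

It remains to show that the fixed linear map on the left is injective. Let $V(\zeta)=\sum_{i=1}^{n_{\rm b}}v_i\zeta^i$ lie in its kernel. Then the coefficients of orders $n+1,\dots,n+n_{\rm b}$ of the series $VR/B$ vanish. Since $VR$ has degree at most $n+n_{\rm b}$ in $\zeta$, the recurrence defined by $B$ makes all later coefficients vanish as well. Thus $B$ divides each $z$-coefficient of $VR$.

For $\varphi$ in (3), consider its copy whose most recent variable is $z_{n+1}$. The coefficient of this monomial in $z_{n+1}R(\zeta)$ is a positive integer times $A_\varphi(\zeta)$. Hence $B$ divides every $VA_\varphi$, and C4 implies that $B$ divides $V$. As $\deg B=n_{\rm b}$ and $V(0)=0\ne B(0)$, we get $V=0$.

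*Step A1.3.* By (5), $\prod_{j\in J}s(t+j)$ is a polynomial of degree at most $Kd=D$ in $y(t+1),\dots,y(t+m)$, with $\mathcal F_0$-measurable coefficients. Property 1 and Lemma 1 show that $\hat M_J$ equals, up to $O(N^{-1/2})$, the expression (10) with $h=\bar h$ and with the empirical moments of $(\omega,\xi)$. These differ from $\mu^{\rm o}$ only in the first moments, which are $O(1/N)$ by centring and C3. ■

### 7.3 Proof of Property 3

We treat all of $\theta,\mu,\bar e,\bar w,\mu^{\rm o}$ as indeterminates and put $\mathcal B=\mathbb R[\bar e,\bar w,\mu^{\rm o}]$. Let $\mathcal I(\kappa)$ be the set of $\mathcal B$-linear combinations of the products $\chi E$ with $\deg\chi\le\kappa$. A polynomial in further variables is said to lie in $\mathcal I(\kappa)$ if all its coefficients do. Multiplication by a polynomial of degree $l$ in $(\theta,\mu)$ maps $\mathcal I(\kappa)$ into $\mathcal I(\kappa+l)$. We must prove that $h_\theta-\bar h\in\mathcal I(D)$.

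**Step 1: dividing the two moment vectors.** For polynomials $F(z,\sigma)$ of degree at most $D$, where $\sigma=(\sigma_{n+1},\dots,\sigma_{m+1})$, define

$$T_\mu F(z,\sigma)=\mu\big(F(z+\omega,\sigma+\xi)\big).$$

This is a differential operator with constant coefficients, equal to the identity plus terms of order at least two. Its inverse $\sum_i(I-T_\mu)^i$ has degree at most $l$ in $\mu$ on polynomials of degree at most $l$. Therefore $T_\mu^{-1}T_{\mu^{\rm o}}=T_\nu$, where the functional $\nu(F)=(T_\mu^{-1}T_{\mu^{\rm o}}F)(0)$ has three properties:

- $\nu(1)=1$;
- $\nu$ vanishes on linear forms;
- $\nu(F)$ has degree at most $\deg F$ in $\mu$.

Let $F^h_J=\prod_{j\in J}(h[j](z)+\sigma_j)$ and $k=|J|$. Expanding in $\sigma$ shows that $T_\mu F_J^{h_\theta}-T_{\mu^{\rm o}}F_J^{\bar h}\in\mathcal I(0)$. Apply $T_\mu^{-1}$ and set $\sigma=0$. With $S_j=\bar h[j](z+\omega)+\xi_j$, this gives

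$$\prod_{j\in J}h_\theta[j](z)-\nu\Big(\prod_{j\in J}S_j\Big)\in\mathcal I(kd).\tag{16}$$

If $\deg h^{\rm o}\le1$, then $\nu(S_j)=\bar h[j](z)$, and (16) with $k=1$ completes the proof. From now on, let $\deg h^{\rm o}\ge2$. Define

$$\Delta(F_1,\dots,F_k)=\nu(F_1\cdots F_k)-\nu(F_1)\cdots\nu(F_k).$$

This expression is multilinear, and an argument equal to $1$ can be dropped. Combining (16) with its case $k=1$ in a telescoping sum gives $\Delta(S_{j_1},\dots,S_{j_k})\in\mathcal I(kd)$. Now substitute $z+\bar e\mathbf 1$ for $z$, and subtract from each argument its value at $(\omega,\xi)=0$. For $k\le K$ we obtain

$$\Delta(\tilde S_{j_1},\dots,\tilde S_{j_k})\in\mathcal I(kd),\qquad\tilde S_j=\xi_j+\sum_\alpha z^\alpha[j]\,P_\alpha[j](\omega),\tag{17}$$

where $z^\alpha[j]=z_{j-1}^{\alpha_1}\cdots z_{j-n}^{\alpha_n}$ and $P_\alpha=\big(\partial^\alpha h^{\rm o}-\partial^\alpha h^{\rm o}(0)\big)/\alpha!$.

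**Step 2: a chain of spaces of linear forms.** Let $\mathcal P$ be the span of $1$ and the $P_\alpha$ with $\alpha\ne0$. It is closed under differentiation and contains the first derivatives of $h^{\rm o}$.

Order the monomials in $z$ by degree, and then lexicographically with $z_m\succ\dots\succ z_1$. This order is compatible with products and with shifts. Let $\alpha_\star$ give the largest monomial $z^\alpha[j]$ with $P_\alpha\ne0$. Then $|\alpha_\star|=\deg h^{\rm o}-1\ge1$, and $\ell_\star=P_{\alpha_\star}\in\mathcal P$ is a nonzero linear form.

For a space $U$ of linear forms in $n$ variables, let $\mathrm{Pol}(U)$ be the space of polynomials of degree at most $d$ in these forms. Define

$$U_0=\{0\},\qquad\mathcal Q_i=\mathcal P+\mathrm{Pol}(U_i),\qquad U_{i+1}=\{\text{linear forms in }\mathcal Q_i\}.$$

The spaces $U_i$ increase, and $\ell_\star\in U_1$.

Suppose that $\deg f\le d$ and that all first derivatives of $f$ lie in $\mathrm{Pol}(U)$. Then $f$ is a linear form plus an element of $\mathrm{Pol}(U)$. Indeed, in linear coordinates $(v,v')$ with $v$ a basis of $U$, the derivatives $\partial f/\partial v'$ have zero gradient and are constant.

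If $\mathcal P\not\subset\mathrm{Pol}(U_i)$, apply this fact to an element of $\mathcal P\setminus\mathrm{Pol}(U_i)$ of least degree. It produces a form in $U_{i+1}\setminus U_i$. Since dimensions cannot exceed $n$, it follows that $\mathcal P\subset\mathrm{Pol}(U_n)$. Applying the fact once more gives

$$h^{\rm o}=\text{a linear form}+\text{an element of }\mathrm{Pol}(U_n).\tag{18}$$

**Step 3: the induction statement.** Put $j_0=n+1+g_n$ and $I_i=\{j:|j-j_0|\le g_n-g_i\}$. These sets lie in $\{n+1,\dots,m+1\}$. We write $Q[j]$ for $Q[j](\omega)$ and call $j$ the *position* of this factor. A factor in a list is *$g$-isolated* if its position is at distance at least $g$ from those of all the other factors. We prove the following statement for $i=0,\dots,n$.

> **(H$_i$)** Let $k\le d^{n-i}$, $Q_1,\dots,Q_k\in\mathcal Q_i$ and $j_1,\dots,j_k\in I_i$. Suppose that every factor with $Q_l\ne\ell_\star$ is $g_i$-isolated. Then $\Delta(Q_1[j_1],\dots,Q_k[j_k])\in\mathcal I(kd^{i+1})$.

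For $i=0$ we have $\mathcal Q_0=\mathcal P$ and $g_0=n$. By multilinearity, we may take $Q_l=P_{\alpha_l}$ with $\alpha_l\ne0$, and with $\alpha_l=\alpha_\star$ for the factors that are not isolated. Extract the coefficient of $\prod_lz^{\alpha_l}[j_l]$ in (17). An isolated factor shares no $z$-variable with any other factor, and each remaining factor is assigned its largest monomial. Hence this product of monomials arises in exactly one way, and its coefficient is $\Delta(Q_1[j_1],\dots,Q_k[j_k])$. This proves (H$_0$).

**Step 4: moving linear factors.** Write $\ell_\star=\sum_{l=1}^n\lambda^\star_l\omega_l$, and let $\ell=\sum_{l=1}^n\lambda_l\omega_l$ be any linear form. Scalar filters commute, so

$$\sum_l\lambda^\star_l\,\ell[j-l]=\sum_l\lambda_l\,\ell_\star[j-l].$$

Solve this relation for the earliest term on the left with a nonzero coefficient. After a shift, it expresses $\ell[j]$ through $\ell[j+1],\dots,\ell[j+n-1]$ and the $\ell_\star[j']$ with $|j'-j|<n$. By iteration, for every $\tau\ge0$,

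$$\ell[j]\in\operatorname{span}\{\ell[j']:j+\tau\le j'<j+\tau+n\}+\operatorname{span}\{\ell_\star[j']:|j'-j|\le\tau+n\}.\tag{19}$$

Assume (H$_i$) for some $i<n$, and put $\delta=4Kg_i$.

*Claim.* Let $\Pi$ be a product of $k\le d^{n-i}$ factors. At least one of them is *free*, of the form $\ell[j]$ with $\ell\in U_{i+1}$. Those that are not free are *fixed*, of the form $P[j]$ with $P\in\mathcal P$. Suppose that, for some integer $a\ge0$:

- at most $a$ free factors have $\ell\ne\ell_\star$;
- the fixed positions lie in $I_i$ and are at least $g_i$ apart;
- each free position $j$ is at distance at least $g_i+a\delta$ from the fixed positions, and $j\pm a\delta\in I_i$.

Then $\nu(\Pi)\in\mathcal I(kd^{i+1})$.

We argue by induction on $a$. Since $\nu$ vanishes on linear forms, $\nu(\Pi)$ equals $\Delta$ of the factors of $\Pi$. For $a=0$, the claim therefore follows from (H$_i$).

Let $a\ge1$. For each free factor $\ell[j]$ with $\ell\ne\ell_\star$ in turn, choose $\tau$ so that the block $[j+\tau,\,j+\tau+n-1]$ is at distance at least $g_i$ from the blocks already chosen and from the free factors with $\ell=\ell_\star$. Each of these at most $k-1$ obstacles excludes at most $2g_i+2n-3\le4g_i$ values of $\tau$. So we can take $0\le\tau\le4(k-1)g_i$, and then $\tau+n\le\delta$.

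Substitute (19) for all these factors and expand. No position moves by more than $\delta$, and two kinds of terms appear.

- If at least one $\ell$ has been replaced by $\ell_\star$, the term satisfies the hypotheses with $a-1$.
- Otherwise, all fixed factors and all free factors with $\ell\ne\ell_\star$ are $g_i$-isolated, and all positions lie in $I_i$. Since $U_{i+1}\subset\mathcal Q_i$, (H$_i$) applies.

This proves the claim.

**Step 5: the induction step.** We use the claim with $a=K$, noting that $K\delta=4K^2g_i\le g_{i+1}-g_i$. Let $f\in\mathrm{Pol}(U_{i+1})$ with $f(0)=0$, and let $j\in I_{i+1}$. Then $f[j]$ is a linear combination of products of between $1$ and $d$ free factors. Hence

$$\nu(f[j])\in\mathcal I(d^{i+2}).\tag{20}$$

To prove (H$_{i+1}$), we may assume by multilinearity that each factor is a copy of $\ell_\star$, a $g_{i+1}$-isolated element of $\mathcal P$, or a $g_{i+1}$-isolated $f$ as above. If no such $f$ occurs, (H$_i$) applies directly.

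Otherwise, expand each $f$ into products of forms from $U_{i+1}$. Regard these forms and the copies of $\ell_\star$ as free, and the other factors as fixed. Each resulting product has at most $kd\le d^{n-i}$ factors, so the claim gives $\nu(\prod_lQ_l[j_l])\in\mathcal I(kd^{i+2})$. By (20), we also have

$$\prod_l\nu(Q_l[j_l])\in\mathcal I\big(d^{i+2}+(k-1)d\big)\subset\mathcal I(kd^{i+2}).$$

This proves (H$_{i+1}$).

**Step 6: conclusion.** By (18), $S_{j_0}-\bar h[j_0](z)$ is a $\mathcal B[z]$-linear combination of linear forms in $(\omega,\xi)$ and of polynomials $f[j_0]$ with $f\in\mathrm{Pol}(U_n)$ and $f(0)=0$. Since $I_n=\{j_0\}$, (20) with $i=n-1$ gives

$$\nu(S_{j_0})-\bar h[j_0](z)\in\mathcal I(d^{n+1}).$$

Adding (16) with $J=(j_0)$ yields $h_\theta-\bar h\in\mathcal I(D)$. ■

### 7.4 Proof of Theorem 1

Let $\hat Hv=\hat g$ be the linear system in A2.2, and let $Hv=g$ be the one obtained with $E$ in place of $\hat E$. By Property 2, they differ by $O(N^{-1/2})$. The monomials evaluated at $(\bar\theta,\mu^{\rm o})$ solve $Hv=g$, and they are $O(1)$ by C3.

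Let $\mathcal L$ be the linear functional that maps $1$ to $1$ and each nonconstant monomial to its entry in the ridge solution. Lemma 2 states that $\mathcal L(\chi E)=O(N^{-1/2})$ for all $\chi$ and $E$. Applying $\mathcal L$ to (12) gives

$$\hat\theta_\alpha-\bar\theta_\alpha=\sum_{\chi,E}\beta_{\alpha,\chi,E}(\bar e,\bar w,\mu^{\rm o})\,\mathcal L(\chi E)=O(N^{-1/2}),$$

because the $\beta_{\alpha,\chi,E}$ are fixed polynomials in quantities that are $O(1)$. Together with Property 2, this proves (13).

By Markov's inequality with $p=8$ and the Borel–Cantelli lemma, any $O(N^{-1/2})$ sequence is w.p. 1 eventually smaller than $N^{-1/4}$ in norm. By (4), $\bar\theta-\theta^{\rm o}$ is a polynomial in $(\bar e,\bar w)$ without constant term. Both remaining assertions follow. ■

## References

[1] Y. Amemiya. Instrumental variable estimator for the nonlinear errors-in-variables model. *Journal of Econometrics*, 28:273–289, 1985.

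[2] J. Berkson. Are there two regressions? *Journal of the American Statistical Association*, 45:164–180, 1950.

[3] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

[4] M. C. Campi and E. Weyer. Non-asymptotic confidence sets for the parameters of linear transfer functions. *IEEE Transactions on Automatic Control*, 55:2708–2720, 2010.

[5] P. Dreesen, K. Batselier, and B. De Moor. Back to the roots: polynomial system solving, linear algebra, systems theory. In *16th IFAC Symposium on System Identification*, 2012.

[6] M. Gilson and P. Van den Hof. Instrumental variable methods for closed-loop system identification. *Automatica*, 41:241–249, 2005.

[7] A. Goldenshluger and B. T. Polyak. Estimation of regression parameters with arbitrary noise. *Mathematical Methods of Statistics*, 2:18–29, 1993.

[8] C. Harshaw, F. Sävje, and Y. Wang. A design-based Riesz representation framework for randomized experiments. Preprint, 2022.

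[9] J. A. Hausman, W. K. Newey, H. Ichimura, and J. L. Powell. Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics*, 50:273–295, 1991.

[10] E. Hazan, S. Kakade, and K. Singh. The nonstochastic control problem. In *Algorithmic Learning Theory*, 2020.

[11] L. Huwang and Y. H. S. Huang. On errors-in-variables in polynomial regression: Berkson case. *Statistica Sinica*, 10:923–936, 2000.

[12] J. Kim and J. Lavaei. System identification under noise and attack regimes: agnostic and composite robustness. arXiv:2602.07288, 2026.

[13] S. Kuang and X. Lin. Instrumental variables system identification with $L^p$ consistency. arXiv:2511.09024, 2025.

[14] Y. W. Lee and M. Schetzen. Measurement of the Wiener kernels of a non-linear system by cross-correlation. *International Journal of Control*, 2:237–254, 1965.

[15] L. Ljung and T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica*, 30:265–276, 1994.

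[16] F. Ljungberg and M. Enqvist. Consistent estimators for nonlinear vessel models. arXiv:2204.04973, 2022.

[17] M. Mejari, D. Piga, and A. Bemporad. A bias-correction method for closed-loop identification of linear parameter-varying systems. *Automatica*, 87:128–141, 2018.

[18] L. Meroi, M. G. Boroujeni, L. Massai, and G. Ferrari-Trecate. Neural closed-loop identification of nonlinear systems with stability and generalization guarantees. arXiv:2610.27970, 2026.

[19] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026.

[20] D. Piga and R. Tóth. A bias-corrected estimator for nonlinear systems with output-error type model structures. *Automatica*, 50:2373–2380, 2014.

[21] J. M. Robins, M. A. Hernán, and B. Brumback. Marginal structural models and causal inference in epidemiology. *Epidemiology*, 11:550–560, 2000.

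[22] S. M. Schennach. Instrumental variable estimation of nonlinear errors-in-variables models. *Econometrica*, 75:201–239, 2007.

[23] T. B. Schön, A. Wills, and B. Ninness. System identification of nonlinear state-space models. *Automatica*, 47:39–49, 2011.

[24] M. Simchowitz, R. Boczar, and B. Recht. Learning linear dynamical systems with semi-parametric least squares. In *Conference on Learning Theory*, 2019.

[25] L. Wang. Estimation of nonlinear models with Berkson measurement errors. *Annals of Statistics*, 32:2559–2579, 2004.
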